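# The Limits of Readjusting Priorities in Financial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of debts and credit default swaps (CDSs), without default costs, in which some banks choose the priorities of their outgoing payments. Papp and Wattenhofer showed that such a choice can remove an unfavorable solution of the clearing problem, but cannot create a more favorable one. We determine exactly which finite tables of payoffs these choices can generate, when the system may also contain auxiliary banks that take no decisions. Debts alone give precisely the tables of a certain kind of decision tree. One CDS gives strictly more tables, two CDSs give strictly more again, and further CDSs add nothing.

The last class is limited by a topological counting law, which also holds when banks invest in their own external assets. For example, if each of several rivals can make itself the only one of them with a positive payoff in every solution, then the original system has a solution in which none of them has a positive payoff. It follows that priorities cannot always replace default costs, even in systems that always have a solution.

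## 1 Introduction

A bank that cannot meet its obligations has to leave some creditors unpaid, and it may have a say in which ones. In a network with CDSs this decision travels far, since it changes the recovery rates on which other contracts depend. It can even change which solutions the clearing problem has.

Papp and Wattenhofer [1] proved two restrictions on this power. Some solution always remains, and a solution in which a bank has a positive payoff is unaffected by that bank's priorities. They also gave examples where a bank removes a bad solution by reprioritizing or by investing in itself. It is natural to ask how far such examples can be pushed. Can every pattern of solutions that respects the two restrictions occur?

We show that there is exactly one further restriction on finite payoff tables. It must be possible to give the outcomes integer weights that add up to 1 under every choice of priorities. Every table that meets all three conditions is generated by a system with two CDSs and two priority classes. We also characterize the tables generated with one CDS and with none. If the table lists a single payoff vector for each choice of priorities, the new condition is automatic and one CDS suffices. In this case the invariance proved in [1] is the only restriction.

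We then apply these results to some simple games. Rivals that can each force their own favorite outcome always share a solution that ruins them all. Among $n\ge3$ banks with $n-1$ options each, two must make the same choice, but a system that always puts such a pair in default must sometimes leave all $n$ banks with nothing. In contrast, two CDSs can confine the damage to a pair in which one bank nominates the other and is not nominated back.

The lower bounds hold for systems of any size. The constructions are large, with at least one auxiliary bank per action profile when CDSs are used, and we do not prescribe the payoffs of auxiliary banks.

## 2 Related Work

The clearing model goes back to Eisenberg and Noe [2]. Default costs were added by Rogers and Veraart [3], and CDSs by Schuldenzucker, Seuken and Battiston [4]. Using banks as arithmetic gates is an idea from [5], and the variety of solution sets of a fixed system is explored in [6].

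Strategic payment orders are studied in [7, 8, 9], mainly with regard to the existence, quality and complexity of equilibria. Closest to us, besides [1], are Kanellopoulos, Kyropoulou and Zhou [8], who use the same priority strategies and show that equilibria exist when banks maximize equity. We are not aware of an earlier characterization of the payoffs that priorities can generate. Our analysis of debts alone adapts the fictitious default algorithm [2, 8], and the resulting trees resemble the clock auctions of Milgrom and Segal [10].

Counting equilibria by their index is classical [11], as is prescribing fixed points with given indices [12]. Our weight condition has the form of a Nullstellensatz certificate. The link between such certificates and parity arguments is due to Beame et al. [13], and Göös et al. [14] characterize query-model PPAD by unary Nullstellensatz. Those results concern query complexity, whereas we realize solution sets exactly, in a system that can observe a choice only when the chooser defaults.

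Section 7 borrows three further ideas: the degree lower bound for the pigeonhole principle [15], forcing by partial matchings [16], and a cyclic three-party function from the study of causal order [17].

## 3 Financial system model

### 3.1 Contracts and priorities

We use the model of [1]. Each bank $v$ has external assets $e_v\ge0$. A *debt* of weight $\delta$ is a liability of $\delta$. A *CDS* of weight $\delta$ is a liability of $\delta(1-r_w)$, where $r_w$ is the recovery rate of a third bank $w$, its *reference entity*. Every reference entity owes some debt of positive weight.

The assets $a_v$ are $e_v$ plus the incoming payments, and $l_v$ is the total liability of $v$. If $a_v\ge l_v$, then $r_v=1$. Otherwise $v$ is *in default* and $r_v=a_v/l_v$. Each contract has a priority class. A bank pays class by class, and pays proportionally in the first class that it cannot cover.

A *state* $z=(p,t)$ lists a payment for each contract, between 0 and its weight, and a recovery rate for each reference entity. Recomputing these quantities by the rules above gives a continuous semialgebraic map $F$ from the box of states to itself. The *solutions* are its fixed points.

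The *surplus* of $v$ is $s_v(z)=a_v-l_v$, and its *payoff* is $\max(s_v,0)$. We say that $v$ *survives* at $z$ if $s_v(z)>0$, and is *wiped out* otherwise. Its *shortfall* is $\max(-s_v,0)$.

### 3.2 Actions

Some banks form a set $N$ of *players*. Player $v$ has a finite set $A_v$ of *actions*, each of which fixes the priorities of its outgoing contracts. A *profile* $\sigma$ selects an action for every player and gives a map $F_\sigma$. For an assignment $\alpha$ of actions to some of the players, we write $\alpha\subseteq\sigma$ if $\sigma$ extends $\alpha$.

In Lemmas 1 and 4 and Theorems 7 and 9, an action may also invest an amount $x\ge0$ in the player's own external assets. We then compute $s_v$ without the investment. The payoff net of the investment is $\max(s_v,-x)$, which is again positive exactly when $v$ survives.

The following observation underlies Theorems 5 and 7 of [1].

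**Lemma 1.** *If $\sigma$ and $\tau$ differ only in players that survive at $z$, then $F_\sigma=F_\tau$ near $z$.*

*Proof.* These players also survive near $z$. There they pay in full and have recovery rate 1 under any action. ∎

## 4 Payoff tables

A *table* $Q$ assigns to each profile $\sigma$ a finite nonempty set $Q(\sigma)\subseteq\mathbb R_{\ge0}^N$. A system *implements* $Q$ if, for every $\sigma$, the players' payoff vectors over all solutions are exactly $Q(\sigma)$. A bank whose payoff we only want to observe can be included as a player with one action.

Write $D(q)=\{v\in N:q_v=0\}$. The table is *stable* if $q\in Q(\sigma)$ implies $q\in Q(\tau)$ for every $\tau$ that agrees with $\sigma$ on $D(q)$. By Lemma 1, every implementable table is stable.

An *outcome* of a stable table is a pair $c=(q,\alpha)$, where $q\in Q(\sigma)$ for some $\sigma$ and $\alpha$ is the restriction of $\sigma$ to $D(q)$. We write $\sigma\in c$ if $\alpha\subseteq\sigma$, and $1_c$ for the indicator function of these profiles. Thus $Q(\sigma)$ consists of the vectors of the outcomes that contain $\sigma$.

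We need three kinds of certificates.

- A *weighting* consists of integers $\omega_c$, of any sign, such that $\sum_c\omega_c1_c$ is identically 1.
- A *sweep* is a sequence of $\{0,1\}$-valued functions $U_0\equiv0,U_1,\dots,U_m\equiv1$ on the profiles, where $U_j-U_{j-1}=\pm1_{c_j}$ for some outcome $c_j$. Outcomes may be repeated or omitted.
- An *elimination tree* is a decision tree whose inner nodes ask for the action of a player not asked before. Each leaf carries a nonnegative payoff vector that is 0 for all players asked on the way to it. Its table contains, for each profile, only the vector of the leaf reached.

**Theorem 2.** *Let $Q$ be a table.*

*(a) Some system implements $Q$ if and only if $Q$ is stable and has a weighting. In this case two CDSs suffice.*

*(b) Some system with at most one reference entity implements $Q$ if and only if $Q$ is stable and has a sweep. In this case one CDS suffices.*

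*(c) Some system without CDSs implements $Q$ if and only if $Q$ is the table of an elimination tree.*

The constructions need only two priority classes. They remain valid if the players may assign priorities freely, since every assignment then acts like one of the listed actions.

**Corollary 3.** *A table with one vector per profile is implementable if and only if it is stable. It is then implemented by a system with one CDS that has exactly one solution under every profile.*

We prove necessity in Section 5 and sufficiency in Section 6.

## 5 Limits on influencing the system

### 5.1 Counting solutions with signs

Extend $F_\sigma$ and $s_v$ to the ambient space $\mathbb R^d$ by first projecting onto the box of states. Let $G_\sigma(z)=z-F_\sigma(z)$. The zeros of $G_\sigma$ are the solutions. Since $F_\sigma$ is bounded, $G_\sigma$ is proper and has Brouwer degree 1.

Solutions need not be isolated, so we count them after a perturbation that is the same for all profiles.

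**Lemma 4.** *For every system and every $\delta>0$, there is a finite set of pairs $(z,\alpha)$ with integer weights, where $\alpha$ assigns actions to exactly the players wiped out at $z$, such that for every profile $\sigma$:*

1. *the weights of the pairs with $\alpha\subseteq\sigma$ sum to 1;*
2. *in each such pair, $z$ is within distance $\delta$ of a solution under $\sigma$.*

*Proof.* By properness, there is $\gamma>0$ such that $\|G_\sigma(z)\|<\gamma$ places $z$ within $\delta$ of a zero of $G_\sigma$, for all $\sigma$. A semialgebraic map $\mathbb R^d\to\mathbb R^d$ has finite fibers outside a semialgebraic set of dimension less than $d$ [18]. So we can choose $y$ with $\|y\|<\gamma$ such that every $G_\sigma^{-1}(y)$ is finite.

Whenever $G_\sigma(z)=y$, form the pair $(z,\alpha)$, where $\alpha$ is the restriction of $\sigma$ to the players wiped out at $z$. Its weight is the local degree of $G_\sigma$ at $z$. By Lemma 1, every $\tau\supseteq\alpha$ has $G_\tau=G_\sigma$ near $z$, so it produces the same pair with the same weight.

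Hence the pairs with $\alpha\subseteq\sigma$ correspond exactly to the points of $G_\sigma^{-1}(y)$. Their local degrees sum to 1. ∎

*Necessity in Theorem 2(a).* Suppose a system implements $Q$. Choose $\kappa>0$ smaller than every positive entry of the table, and smaller than half the maximum-norm distance between any two distinct vectors in it. Choose $\delta$ so that moving a state by at most $\delta$ changes each payoff by less than $\kappa$.

Consider a pair $(z,\alpha)$ from Lemma 4. Exactly one vector $q$ of the table is within $\kappa$ of the payoff vector at $z$, and $q\in Q(\sigma)$ for all $\sigma\supseteq\alpha$. Every player with $q_v>0$ survives at $z$, so the domain of $\alpha$ lies in $D(q)$.

The indicator of $\alpha\subseteq\sigma$ is therefore the sum of the indicators of the outcomes $(q,\alpha')$, over all extensions $\alpha'$ of $\alpha$ to $D(q)$. Substituting this into property 1 gives a weighting. ∎

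### 5.2 One reference entity

*Necessity in Theorem 2(b).* Keep $\kappa$ and $\delta$ as above. Now $t$ is a single number, and we write $F_\sigma(p,t)=(P_\sigma(p,t),R(p,t))$. If there is no reference entity, use a dummy coordinate with $R\equiv1$.

The payments of a bank are nondecreasing in its assets and sum to $\min(a_v,l_v)$. Hence $P_\sigma(\cdot,t)$ is nonexpansive in the $\ell_1$ norm. For $0<\varepsilon<1$, the equation
$$p=(1-\varepsilon)P_\sigma(p,t)$$
thus has a unique solution $p_\sigma(t)$, which is continuous and semialgebraic in $t$. Put
$$g_\sigma(t)=t-(1-\varepsilon)R(p_\sigma(t),t)-y,$$
where $y\in(0,\varepsilon)$ is chosen so that every $g_\sigma$ has finitely many zeros. Then $g_\sigma(0)<0<g_\sigma(1)$.

If $g_\sigma(t)=0$, the state $z=(p_\sigma(t),t)$ has $\|G_\sigma(z)\|=O(\varepsilon)$. For small $\varepsilon$ it is within $\delta$ of a solution, so it determines a vector $q\in Q(\sigma)$ as before. Let $c$ be the outcome with vector $q$ that contains $\sigma$.

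For $t'$ near $t$, the players with $q_v>0$ survive at $(p_\sigma(t'),t')$. By Lemma 1 and uniqueness, $p_\tau(t')=p_\sigma(t')$ for all $\tau\in c$. So each $\tau\in c$ has $g_\tau=g_\sigma$ near $t$, and determines the same outcome $c$. The profiles with a zero at $t$ therefore split into disjoint outcomes, and within each outcome the functions $g_\sigma$ agree near $t$.

Now move $t$ from 0 to 1, and track the indicator of the set $\{\sigma:g_\sigma(t)>0\}$. It starts at 0 and ends at 1. As $t$ passes a zero, it changes by $\pm1_c$ for some disjoint outcomes $c$. Applying these changes one at a time gives a sweep. ∎

### 5.3 Debts only

Without CDSs, all solutions under a given profile have the same payoffs, by the argument of [2]. Indeed, $F_\sigma$ is monotone, so it has a greatest fixed point by Tarski's theorem. Payoffs are monotone in the payments, and in every solution the payoffs of all banks sum to $\sum_ve_v$.

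*Necessity in Theorem 2(c).* We grow the tree from the root. Suppose that the players in $D$ have been asked and have answered $\alpha$, and that they are wiped out under every $\sigma\supseteq\alpha$.

Let $F^\alpha$ be the update map in which the players in $D$ follow $\alpha$ and all other players pay in full, regardless of their assets. It is monotone and dominates $F_\sigma$ for all $\sigma\supseteq\alpha$. So its greatest fixed point $p^\alpha$ dominates every solution under these profiles.

If some player $v\notin D$ is wiped out at $p^\alpha$, then it is wiped out under every $\sigma\supseteq\alpha$, and we ask it next. Otherwise $p^\alpha$ is a solution under every $\sigma\supseteq\alpha$, and we create a leaf with its payoffs. ∎

## 6 Building the systems

### 6.1 Gates

Write $\langle u\rangle=\min(1,\max(0,u))$. We add two *sinks*, which are banks without liabilities.

A *signal* is a bank with a set of junior *output debts*. Their total weight is its *scale*, and the fraction of them that it pays is its *value*. Given signals $g_i$, coefficients $\theta_i\ge0$ and any real $\beta$, a *gate* of scale $S$ with value
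$$\Big\langle\beta+\sum_i\theta_ig_i\Big\rangle$$
is built as follows. Each $g_i$ owes the gate an output debt of $S\theta_i$. If $\beta\ge0$, the gate has external assets $S\beta$. Otherwise it has none, and owes a senior debt of $S|\beta|$ to the first sink.

The only constraint is that the scale of each signal must cover the output debts assigned to it. Any remainder is owed to the second sink. In an acyclic network of gates, the constraint is met by choosing scales from the outputs backwards, provided that the inputs can have any scale.

A single CDS on a bank with recovery rate $t_i$ provides signals $t_i$ and $1-t_i$ of any scale $S$. Give its debtor external assets $S$, let the CDS be senior with weight $S$, and give both parties output debts of total weight $S$. The creditor has no other assets. Then the creditor has value $1-t_i$ and the debtor has value $t_i$.

Piecewise linear (PL) functions below are continuous and have finitely many pieces.

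**Lemma 5.** *Every PL function $h:[0,1]^k\to[0,1]$ is computed by an acyclic network of gates from the signals $t_i$ and $1-t_i$.*

*Proof.* Call $h$ available if both $h$ and $1-h$ can be computed. If $u$ is an affine combination of available functions, then $\langle u\rangle$ is available, because $-\theta g=\theta(1-g)-\theta$ and $1-\langle u\rangle=\langle1-u\rangle$. This covers $\min(g,h)=\langle g-\langle g-h\rangle\rangle$ and $\max(g,h)=\langle g+\langle h-g\rangle\rangle$.

Every PL function on a cube is a maximum of minima of affine functions [19], and $\langle\cdot\rangle$ commutes with both operations. ∎

### 6.2 Reading the priorities of a player

Let $A_v=\{1,\dots,|A_v|\}$, and let $M$ be a large number to be fixed later. For each $b\in A_v$, player $v$ owes
$$W_{v,b}=4^{|A_v|-b}M$$
to a separate bank, called a *port*. Let $L_v=\sum_bW_{v,b}$. Action $b$ makes debt $b$ junior and the others senior. More generally, any assignment of priorities counts as action $b$ if $b$ is the smallest index in its lowest nonempty class.

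Let $\lambda_{v,b}$ be the unpaid part of debt $b$. A shortfall $d\le M$ falls entirely on the lowest class, and the weights decrease geometrically. Hence
$$\lambda_{v,\sigma_v}\ge\tfrac34d,\qquad\lambda_{v,b}\le\tfrac14d\quad\text{for }b\ne\sigma_v.\tag{1}$$

The port has no other assets and is a signal of scale $W_{v,b}$, so its value is $1-\lambda_{v,b}/W_{v,b}$. For $0<\mu\le M$, the *test at level $\mu$* is the gate
$$\big\langle\tfrac32-2\lambda_{v,b}/\mu\big\rangle .$$
If the shortfall of $v$ is exactly $\mu$, then by (1) the test has value 0 for $b=\sigma_v$ and 1 otherwise. A test of scale $S$ uses a $2S/\mu$ fraction of the scale of the port.

### 6.3 Debts only

*Sufficiency in Theorem 2(c).* Take an elimination tree with $n_T$ nodes, and let $H$ exceed all its payoffs. Each node $u$ gets a gate $I_u$, whose value will be 0 exactly if the profile reaches $u$. The gate of the root is constantly 0.

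If $u$ asks player $v$, its child $u_b$ gets the gate $I_{u_b}=\langle I_u+C_{u,b}\rangle$, where $C_{u,b}$ tests debt $b$ of $v$ at a level $\mu_u$. The gate $I_u$ also owes $\mu_u+H$ to $v$. The gate of a leaf with vector $q$ owes $H-q_v$ to each player $v$ that is not asked on the way to it.

We choose scales from the leaves upwards. Once the children of $u$ have scales, give $C_{u,b}$ the scale of $I_{u_b}$. Let $\mu_u$ be $2n_T$ times the largest of these scales, and give $I_u$ a scale that covers its debts. Each test then uses at most a $1/n_T$ fraction of its port.

Finally, set the external assets of each player so that its surplus is $H$ when all its incoming debts are paid. For large $M$ these assets are nonnegative, and all $\mu_u\le M$.

Given $\sigma$, set $I_u=0$ on its path and $I_u=1$ elsewhere. A player asked at a node $u$ of the path has shortfall $\mu_u$. So the tests at $u$ give value 0 to the next node of the path and value 1 to its siblings, and all descendants of the siblings have value 1. Every other player has surplus $q_v$, where $q$ is the vector of the leaf reached. This is a solution with the right payoffs, and by Section 5.3 all solutions have these payoffs. ∎

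### 6.4 From maps to systems

The next lemma turns a family of maps into a system. The difficulty is that a survivor's action cannot be read. We therefore keep all players in default, except when the state is close to an outcome whose wiped-out players have made the right choices.

**Lemma 6.** *Let $c_j=(q^j,\alpha^j)$, for $j=1,\dots,m$, be outcomes of a stable table, possibly with repetitions. Let $t^1,\dots,t^m\in[0,1]^k$ be distinct points. Suppose that the PL maps $f_\sigma:[0,1]^k\to[0,1]^k$ satisfy:*

1. *the fixed points of $f_\sigma$ are exactly the $t^j$ with $\sigma\in c_j$;*
2. *for each $j$, the maps $f_\sigma$ with $\sigma\in c_j$ agree near $t^j$.*

*Then there is a system with $k$ CDSs whose solutions under $\sigma$ correspond bijectively to the fixed points of $f_\sigma$. The solution for $t^j$ has payoff vector $q^j$.*

*Proof.* We use $k$ reference entities with one CDS each, and write $t$ for their recovery rates. By Lemma 5, any PL function of $t$ with values in $[0,1]$ can serve as a signal.

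Let $D_j=D(q^j)$. Choose $\rho>0$ so that the closed maximum-norm balls of radius $2\rho$ around the $t^j$ are disjoint, and property 2 holds on them. Define
$$\psi_j(t)=\big\langle1-\|t-t^j\|_\infty/\rho\big\rangle,\qquad\chi_j(t)=\big\langle2-\|t-t^j\|_\infty/\rho\big\rangle,$$
$$d_v(t)=1+(M-1)\sum_{j:\,v\in D_j}\chi_j(t).$$
Note that $\chi_j=1$ wherever $\psi_j>0$, and that $1\le d_v\le M$.

**Paying the players.** Let $C_{v,b}$ be the test at level $M$, and add the gates
$$\varphi_j=\Big\langle\psi_j(t)-\sum_{v\in D_j}\ \sum_{b\ne\alpha^j_v}(1-C_{v,b})\Big\rangle .$$
Player $v$ has no external assets. It is owed $L_v$ by a signal of value $1-d_v(t)/L_v$, and it is owed $q^j_v+1$ by each $\varphi_j$ with $v\notin D_j$. Its surplus is therefore
$$s_v=-d_v(t)+\sum_{j:\,v\notin D_j}(q_v^j+1)\varphi_j .\tag{2}$$

Fix $t$ and $\sigma$. If $\psi_j(t)=0$, then $\varphi_j=0$. If $\psi_j(t)>0$, then all other $\varphi$-gates vanish, so the players in $D_j$ have shortfall exactly $M$. The double sum then counts those with $\sigma_v\ne\alpha^j_v$. In both cases
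$$\varphi_j=\psi_j(t)\,1_{c_j}(\sigma).\tag{3}$$
Thus $t$ and $\sigma$ uniquely determine consistent payments in this part of the system. Moreover:

$(*)$ The shortfall of $v$ is at most $d_v(t)$. It equals $d_v(t)$ unless there is a $j$ with $\sigma\in c_j$, $\psi_j(t)>0$ and $v\notin D_j$.

**Evaluating the map.** Add the gates
$$T_{v,b}=\big\langle1+d_v(t)/2-2\lambda_{v,b}\big\rangle .$$
By (1) and $(*)$, we have $T_{v,b}=1$ for $b\ne\sigma_v$. If the shortfall of $v$ equals $d_v(t)$, then $T_{v,\sigma_v}=0$, because $d_v\ge1$.

Fix a coordinate $i$, and let $u_\tau=1-(f_\tau)_i$ for each profile $\tau$. Define $h_j=\min(\chi_j,u_\tau)$ for any $\tau\in c_j$. By property 2, the choice of $\tau$ does not matter. For each profile $\tau$, define
$$h_\tau=u_\tau-\sum_{j:\,\tau\in c_j}h_j .$$
All these functions are PL with values in $[0,1]$. Also, $h_\tau(t)=0$ whenever $\psi_j(t)>0$ for some $j$ with $\tau\in c_j$.

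For each pair $(\alpha,h)$ of the form $(\alpha^j,h_j)$ or $(\tau,h_\tau)$, add the gate
$$E_{\alpha,h}=\Big\langle1-h(t)+\sum_{v\in\operatorname{dom}\alpha}T_{v,\alpha_v}\Big\rangle .$$
If $\alpha\not\subseteq\sigma$, its value is 1. If $\alpha\subseteq\sigma$, we claim that its value is $1-h(t)$.

This is clear when $h(t)=0$. If $h(t)>0$, it suffices to check that the exception in $(*)$ applies to no player in the domain of $\alpha$. For the pair $(\alpha^j,h_j)$ we have $\chi_j(t)>0$, so only players outside $D_j$ can be exceptions. For the pair $(\sigma,h_\sigma)$ there are no exceptions, by the vanishing property of $h_\sigma$.

Consequently, the gate $O_i=\langle1-\sum(1-E_{\alpha,h})\rangle$, with the sum over all these pairs, has value
$$1-h_\sigma(t)-\sum_{j:\,\sigma\in c_j}h_j(t)=(f_\sigma)_i(t).$$
Let $O_i$ owe an amount $\eta>0$ to the $i$-th reference entity, which has no other assets and owes $\eta$ to a sink. Its recovery rate is then $(f_\sigma)_i(t)$.

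So the solutions correspond exactly to the fixed points of $f_\sigma$. At a fixed point $t^j$, equations (2) and (3) give surplus $-M$ to the players in $D_j$ and surplus $q^j_v$ to the others.

**Choosing scales.** The scales needed for the gates $\varphi_j$ and $C_{v,b}$ do not depend on $M$. Fix them, and take $M\ge1$ so large that each $C_{v,b}$ uses at most half of its port.

The scales needed for the gates $O$, $E$ and $T$ are proportional to $\eta$. A gate $T_{v,b}$ of scale $S$ uses a $2S$ fraction of its port, so for small $\eta$ it fits into the other half.

The remaining gates compute functions of $t$ and form an acyclic network. We choose their scales backwards, and the weights of the CDSs last. ∎

### 6.5 One and two CDSs

*Sufficiency in Theorem 2(b).* Take a sweep. For each outcome $c$ that it omits, insert the two steps $+1_c$ and $-1_c$ at the beginning.

Let $g_\sigma:[0,1]\to\mathbb R$ interpolate linearly between the values $g_\sigma(j/m)=U_j(\sigma)-\frac12$. Its zeros are the points $t^j=(j-\frac12)/m$ with $\sigma\in c_j$. All $\sigma\in c_j$ have the same values $U_{j-1}(\sigma)$ and $U_j(\sigma)$, so their functions agree near $t^j$.

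The map $f_\sigma(t)=\langle t-g_\sigma(t)\rangle$ sends both endpoints to $\frac12$, and its interior fixed points are the zeros of $g_\sigma$. Lemma 6 applies with $k=1$. ∎

*Proof of Corollary 3.* If a stable table has one vector per profile, its outcomes partition the profiles. Adding each outcome once gives a sweep, and each $f_\sigma$ above then has exactly one fixed point. ∎

*Sufficiency in Theorem 2(a).* Take a weighting. For each outcome $c$, choose a closed square $B_c$ with center $t^c$ in the interior of $[0,1]^2$, such that these squares are disjoint. Choose a PL loop $\gamma_c:\partial B_c\to\mathbb R^2\setminus\{0\}$ with winding number $\omega_c$.

We define a map $g_\sigma:[0,1]^2\to\mathbb R^2$. On each $B_c$ with $\sigma\in c$, put
$$g_\sigma\big(t^c+\theta(u-t^c)\big)=\theta\,\gamma_c(u)\qquad(u\in\partial B_c,\ 0\le\theta\le1).$$
This is PL, vanishes only at $t^c$, and is the same for all $\sigma\in c$. On the boundary of the unit square, put $g_\sigma(t)=t-(\frac12,\frac12)$, which has winding number 1.

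What remains is a disc with holes. A nowhere-zero planar vector field on the boundary of such a region extends to a nowhere-zero field on the region exactly when the outer winding number equals the sum of the winding numbers around the holes. Here this condition reads $1=\sum_c\omega_c1_c(\sigma)$, so it holds.

Take such an extension, and interpolate it linearly on a fine triangulation whose vertices include all breakpoints of the boundary values. The result is PL, has the same boundary values, and is still nowhere zero.

Let $f_\sigma(t)=\langle t-g_\sigma(t)\rangle$, coordinatewise. It sends the boundary of the unit square to the center, and its interior fixed points are the zeros of $g_\sigma$. Lemma 6 applies with $k=2$. This completes the proof of Theorem 2. ∎

## 7 Games in financial systems

### 7.1 Rival rescues

Theorems 6 and 9 of [1] show that one bank can remove the solution it dislikes. Two rivals can both have this power only if the system has a solution that is bad for both.

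**Theorem 7.** *Fix a profile $\sigma$ and $k\ge2$ players. Suppose that each of them has an action, possibly involving an investment, such that after it alone switches to this action, it is the only survivor among the $k$ in every solution. Then some solution under $\sigma$ wipes out all $k$ players.*

*Proof.* Let $\sigma^i$ be the profile after the $i$-th player switches, and let $X_i$ be its compact set of solutions. The sets $X_i$ are disjoint.

The open set $\Omega_i$ on which the $i$-th player survives contains $X_i$, and $G_\sigma=G_{\sigma^i}$ on $\Omega_i$ by Lemma 1. So the zeros of $G_\sigma$ in $\Omega_i$ are exactly $X_i$, and they contribute degree 1.

The total degree is 1 and $k\ne1$, so $G_\sigma$ has a zero outside all the $\Omega_i$. ∎

Priorities are proposed in [1] as a substitute for default costs. It was known that default costs can destroy all solutions [4]. Theorem 7 shows that the two models differ even when solutions exist.

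**Theorem 8.** *There is a two-player system with default costs that has a solution under every profile, and whose table is not implemented by any system without default costs.*

*Proof.* Suppose that a bank in default can distribute only half of its assets. Each player has external assets 2, owes 1 to its own helper bank, and owes 2 to a bank $s$. Action 0 pays $s$ first, and action 1 pays the helper first. Each helper has no external assets and owes 1 to $s$. Bank $s$ has external assets 4, and owes each player a CDS of weight 2 on the other player's helper.

A player in default distributes at least 1 and less than $\frac32$. So its helper receives 0 under action 0, and 1 under action 1. The helper of a solvent player receives 1.

Hence a player has payoff 1 if its rival is in default and plays 0, and it is in default otherwise. The table is
$$Q(0,0)=\{(1,0),(0,1)\},\quad Q(1,0)=\{(1,0)\},\quad Q(0,1)=\{(0,1)\},\quad Q(1,1)=\{(0,0)\}.$$
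Without default costs, Theorem 7 would force the vector $(0,0)$ into $Q(0,0)$. ∎

### 7.2 Odd one out

Let $n\ge3$ players each choose from $\{1,\dots,n-1\}$. Consider the table in which any two players with the same action may be the pair that gets 0, while all others get 1. For $n=3$, the odd one out wins, and if all three agree then any one of them may win.

This table is stable and nonempty, so it respects both restrictions of [1]. Yet it cannot be implemented, and the damage cannot even be confined to $n-1$ players.

**Theorem 9.** *Let $n\ge3$ players have actions labeled $1,\dots,n-1$, possibly involving investments. Suppose that in every solution under every profile, two players with the same label are in default. Then some solution under some profile wipes out all $n$ players.*

*Proof.* Suppose not. Then every solution under $\sigma$ has a survivor, as well as two players with equal labels and negative surplus. These are open conditions, and the solution sets are compact. So for small $\delta$, every $\alpha$ in Lemma 4 omits some player and is not injective.

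For $D\subsetneq N$, let $\mu_D$ be the distribution in which the players in $D$ receive uniformly random distinct labels and all others receive label 1. Define a linear functional on functions of the profile by
$$\Lambda(h)=\sum_{D\subsetneq N}(-1)^{n-1-|D|}\,\mathbb E_{\mu_D}[h].$$
If $h$ does not depend on player $u$, the terms for $D$ and $D\cup\{u\}$ cancel for every $D\subsetneq N\setminus\{u\}$. This leaves $\Lambda(h)=\mathbb E_{\mu_{N\setminus\{u\}}}[h]$.

Therefore $\Lambda(1)=1$, while $\Lambda$ vanishes on the indicator of $\alpha\subseteq\sigma$ for each of our $\alpha$. This contradicts property 1 of Lemma 4. ∎

The functional $\Lambda$ also vanishes on every outcome of the table above. So this table has no weighting, and Theorem 2(a) rules it out.

### 7.3 Nominations

Finally, we show that the three classes of Theorem 2 are different.

**Theorem 10.** *Some table is implementable with one CDS but not without CDSs. Some table is implementable with two CDSs but not with any number of CDSs on a single reference entity.*

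*Proof.* For the first claim, we use the cyclic function from [17]. There are three players with actions 0 and 1. Player $i$ gets 1 if $(\sigma_{i+1},\sigma_{i+2})=(0,1)$, with indices modulo 3, and gets 0 otherwise.

At most one player wins, and the winner's own action is irrelevant. So the table is stable, and Corollary 3 applies. The table is not constant and every player sometimes wins, so no player can be asked at the root of an elimination tree.

For the second claim, take $a+1$ players on the left and $a$ players on the right. Each player nominates a player on the other side. Whenever $i$ nominates $j$ but $j$ does not nominate $i$, the table contains the vector that gives 0 to $i$ and $j$, and 1 to everyone else. This table is stable.

Give an outcome weight $+1$ if its nominator is on the left, and $-1$ otherwise. Under a profile with $\nu$ mutual pairs, the weights sum to $(a+1-\nu)-(a-\nu)=1$. So two CDSs implement the table. It remains to rule out a sweep $U_0,\dots,U_m$ for large $a$.

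Encode each action set by a surjection from $\{0,1\}^b$, where $b=\lceil\log_2(a+1)\rceil$. Each outcome depends on two players, so each $U_j$ becomes a Boolean function of real degree at most $2b$. A Boolean function of degree $d$ has a decision tree of depth at most $2d^4$ (Nisan and Smolensky; see [20]). Fixing one code for each action, we obtain a decision tree for $U_j$ that asks at most $k=2(2b)^4$ players. Choose $a$ so large that $2k+2\le a$.

Say that a matching between the two sides *forces* $U$ if $U(\sigma)=1$ whenever all its pairs nominate each other in $\sigma$. The empty matching forces $U_m$, and no matching forces $U_0$. We obtain a contradiction by showing that if a matching with at most $k$ edges forces $U_j$, then such a matching also forces $U_{j-1}$.

Add at most two edges so that both wiped-out players of $c_j$ are matched. No profile consistent with this matching lies in $c_j$, since each of these two players is nominated back. Hence the enlarged matching forces $U_{j-1}$.

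Now run the decision tree of $U_{j-1}$, answering according to the matching and adding an edge whenever an unmatched player is asked. This is always possible, since at most $2k+2\le a$ edges are used. The leaf reached has value 1, because a profile consistent with the final matching reaches it. The at most $k$ edges at the players that were asked therefore force $U_{j-1}$. ∎

## References

[1] P. A. Papp, R. Wattenhofer. Network-aware strategies in financial systems. arXiv:2002.07566, 2020.

[2] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47, 2001.

[3] L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an interbank network. *Management Science* 59, 2013.

[4] S. Schuldenzucker, S. Seuken, S. Battiston. Default ambiguity: credit default swaps create new systemic risks in financial networks. *Management Science* 66, 2020.

[5] S. Schuldenzucker, S. Seuken, S. Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578.

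[6] P. A. Papp, R. Wattenhofer. Default ambiguity: finding the best solution to the clearing problem. arXiv:2002.07741.

[7] N. Bertschinger, M. Hoefer, D. Schmand. Strategic payments in financial networks. ITCS 2020.

[8] P. Kanellopoulos, M. Kyropoulou, H. Zhou. Financial network games. arXiv:2107.06623.

[9] M. Hoefer, L. Wilhelmi. Seniorities and minimal clearing in financial network games. arXiv:2205.15628.

[10] P. Milgrom, I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128, 2020.

[11] E. Dierker. Two remarks on the number of equilibria of an economy. *Econometrica* 40, 1972.

[12] B. O'Neill. Essential sets and fixed points. *American Journal of Mathematics* 75, 1953.

[13] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi. The relative complexity of NP search problems. *Journal of Computer and System Sciences* 57, 1998.

[14] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168.

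[15] A. A. Razborov. Lower bounds for the polynomial calculus. *Computational Complexity* 7, 1998.

[16] J. Krajíček, P. Pudlák, A. Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Structures & Algorithms* 7, 1995.

[17] Ä. Baumeler, S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics* 18, 2016.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, 2002.

[20] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288, 2002.
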